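\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\Ra{\Rightarrow}
\def\C{\mathcal{C}}

\title{Minimally Oriented AMP Chain Graphs:\\ Number, Enumeration and Shared Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An AMP chain graph is minimally oriented if no non-empty set of its directed edges can be made undirected without leaving its Markov equivalence class. We ask how many such graphs a class can have, and which undirected edges they share. We prove that a class over $n$ nodes has fewer than $6^n$ of them, although it may have $n!$ maximally oriented members. We also show how to enumerate them with polynomial delay. In contrast, deciding whether they all share a given undirected edge is coNP-complete, and deciding whether one of them has a given adjusting set is NP-complete. Both hardness results hold for the classes of directed acyclic graphs of bounded degree.
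\end{abstract}

\section{INTRODUCTION}

An AMP chain graph \citep{AMP2001} can account for a dependence in two ways. A directed edge is read as a causal relation, and an undirected edge as a dependence between noise terms. Observations often leave the choice open. For instance, $a \ra b \la c$, $a - b \la c$ and $a \ra b - c$ are Markov equivalent. Some causal relation is needed here, but neither of the two is needed in particular. The last two graphs are the cautious explanations of the data, because their sets of directed edges are minimal in the class. \citet{Pena2018} calls such graphs minimally oriented.

Under the Lauritzen-Wermuth-Frydenberg interpretation, each class has just one graph of this kind \citep{Frydenberg1990}. Under the AMP interpretation there may be many, and the literature has concentrated on other members: The essential graph \citep{AP2006}, the largest deflagged graph \citep{RS2006}, and the maximally oriented graphs \citep{SP2015}. The latter are well understood. They all have the same undirected edges. If the class contains a directed acyclic graph (DAG), then they are the DAGs in the class, and they can be enumerated with linear delay \citep{Wienobst2023}. Their adjusting sets can be recognized by a local test \citep[Theorem 3]{Pena2018}, which extends that of \citet{Maathuis2009}.

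Much less is known about the minimally oriented graphs. \citet{Pena2018} proves that the directed edges they share are those shared by the whole class, and notes that this is false for undirected edges. He regards their efficient enumeration as challenging, and he leaves their adjusting sets for future work. To our knowledge, nobody has asked how many of them a class can have, or how to recognize the undirected edges that they share. We answer these two questions and settle the two issues that he raises:
\begin{itemize}
\item The largest number of minimally oriented graphs in a class over $n$ nodes is $2^{\Theta(n)}$. The upper bound is $(3+2\sqrt{2})^n$, however dense the graphs are (Theorem \ref{the:count}).
\item They can be enumerated with polynomial delay (Theorem \ref{the:enum}).
\item Recognizing their shared undirected edges is coNP-complete. Recognizing their adjusting sets is NP-complete, and finding one with the fewest directed edges is NP-hard (Theorems \ref{the:hard} and \ref{the:fewest}).
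\end{itemize}
It follows that the problems in the last item can be solved in time $O(6^n)$. For the two recognition problems, this is optimal up to the base under the exponential time hypothesis.

Section \ref{sec:prelim} fixes the notation and states the results that we borrow. Section \ref{sec:number} bounds the number of minimally oriented graphs, and Section \ref{sec:enum} enumerates them. Section \ref{sec:hard} contains the hardness results, and Section \ref{sec:disc} discusses what remains open.

\section{PRELIMINARIES}\label{sec:prelim}

Graphs are over a set $V$ of $n$ nodes, and two nodes are joined by at most one edge. We call directed edges arrows and undirected edges lines. We write $a \Ra b$ for ``$a \ra b$ or $a - b$''. The set of lines of $G$ is $L(G)$, and the subgraph induced by $X$ is $G[X]$. The parents, neighbors and adjacents of a node $b$ are $Pa_G(b)=\{a : a \ra b\}$, $Ne_G(b)=\{a : a - b\}$ and the set $Ad(b)$ of nodes joined to $b$ by any edge. For a set of nodes, we take unions.

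A path or cycle $v_0, \ldots, v_k$ is descending if $v_{i-1} \Ra v_i$ for all $i$. A chain graph (CG) is a graph in which no descending cycle contains an arrow. Its components are the connected components of the graph formed by its lines. They can be ordered topologically, i.e. so that every arrow points forward. Let $Up_G(X)$ consist of $X$ and the nodes reached from $X$ by descending paths. A shortest descending path from $X$ to a node of a CG is chordless. A set $U$ is terminal in $G$ if $Up_G(U)=U$, and then $V \setminus U$ is initial.

A triple $(a,b,c)$ consists of two non-adjacent nodes $a$ and $c$, its ends, and a node $b$ adjacent to both, its center. It is a triplex if $a \Ra b$, $c \Ra b$, and at least one of these edges is an arrow. Otherwise, it is a non-triplex. A triplex $a \ra b - c$ is a flag. Two CGs are Markov equivalent under the AMP interpretation exactly when their adjacencies and triplexes coincide \citep[Theorem 5]{AMP2001}. In particular, if $G$ and $H$ are equivalent then so are $G[X]$ and $H[X]$.

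We fix an equivalence class $\C$ and call its CGs members. Algorithms receive $\C$ in the form of one member. A member $G$ is larger than a member $H$ if the arrows of $G$ form a proper subset of those of $H$. A member is \emph{minimally oriented} if no member is larger. This agrees with the definition by mergings of components \citep[Lemma 2]{Pena2018}. A member is maximally oriented if it is larger than no member.

\subsection{ESSENTIAL GRAPHS}

The essential graph $G^*$ has the adjacencies of the class. It has the arrow $a \ra b$ when some member has $a \ra b$ and none has $b \ra a$, and its other edges are lines. A line of $G^*$ is strong if it is a line in every member. Otherwise it is weak, and then each of its two orientations occurs in some member. Let $Nst(r)$ be the set of nodes joined to $r$ by weak lines.

We write $a \preceq b$ if $a \Ra b$ holds in every member, i.e. if $G^*$ has the arrow $a \ra b$ or the strong line $a - b$. If $(a,b,c)$ is a triplex, then $a \preceq b$ and $c \preceq b$. We use the following facts.
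\begin{description}
\item[E1] $G^*$ is a member. If it has an arrow $a \ra b$ and a weak line $b - c$, then it has the arrow $a \ra c$ \citep[Theorem 3.2 and Lemma 3.2]{AP2006}.
\item[E2] No node is an end of both a strong and a weak line \citep[Corollary 2]{Pena2018}.
\item[E3] $G^*[Nst(r)]$ is undirected and chordal. For each complete set $S \subseteq Nst(r)$, some member $G$ has $Pa_G(r)=Pa_{G^*}(r) \cup S$ \citep[Theorem 3 and its proof]{Pena2018}.
\end{description}

\subsection{LEVEL FUNCTIONS}

A function $f: V \ra \mathbb{R}$ defines a CG with the adjacencies of the class: The edge between $a$ and $b$ is $a \ra b$ if $f(a)<f(b)$, and $a - b$ if $f(a)=f(b)$. We call $f$ a level function of this CG. Every CG has one, by the topological ordering of its components. We call $f$ valid if it defines a member. This amounts to the following conditions.
\begin{description}
\item[T] For each triplex $(a,b,c)$: $f(a) \leq f(b)$, $f(c) \leq f(b)$, and the three values are not all equal.
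\item[N] For each non-triplex $(a,b,c)$: $f(b)<f(a)$ or $f(b)<f(c)$ or $f(a)=f(b)=f(c)$.
\end{description}
Note that under N, $f(a) \leq f(b)$ implies $f(b) \leq f(c)$, and $f(a)<f(b)$ implies $f(b)<f(c)$.

\begin{lemma}\label{lem:oracle}
Given constraints of the forms $f(a) \leq f(b)$ and $f(a)<f(b)$, one can decide in polynomial time whether some valid function satisfies them.
\end{lemma}

\begin{proof}
\citet[Section 4]{BK2010} decide in polynomial time the satisfiability over $\mathbb{Q}$ of what they call dual ll-closed constraints. These include $x \leq y$, $x<y$, $(x \neq y \vee z \neq y)$ and $(y<x \vee y<z \vee x=y=z)$, which express T, N and the given constraints.
\end{proof}

Hence, $G^*$ and its strong lines can be computed in polynomial time. We can also \emph{enlarge} a member $G$ in polynomial time, as follows. Impose $f(a) \leq f(b)$ whenever $a \Ra b$ is in $G$. Then, go through the arrows $a \ra b$ of $G$, and add $f(a)=f(b)$ whenever a valid solution remains. Turning the accepted arrows into lines gives a member. It is minimally oriented, because a larger member would satisfy all the accepted constraints and a rejected one.

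\section{NUMBER OF MINIMALLY ORIENTED CGs}\label{sec:number}

The class of the complete graph has $n!$ maximally oriented members. Its members also have superexponentially many different sets of lines, one for each partition of $V$. We show in Section \ref{sec:bound} that the minimally oriented members are never so numerous. Section \ref{sec:tools} collects the tools for this and for the later sections.

\subsection{COMPARING AND COMBINING MEMBERS}\label{sec:tools}

\begin{lemma}\label{lem:prop}
Let $D$ and $H$ be members, and let $\rho: v_0, \ldots, v_k$ be a chordless path with $v_0 \Ra v_1$ in $H$.
\begin{enumerate}
\item[(a)] If $\rho$ contains no triplex, then it is descending in $H$.
\item[(b)] If $\rho$ is descending in $D$ and $L(D) \subseteq L(H)$, then it is descending in $H$.
\item[(c)] For any node $r$, if $L(D) \subseteq L(H)$ and $Pa_H(r) \subseteq Pa_D(r)$, then $Up_D(r) \subseteq Up_H(r)$.
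\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $v_{i-1} \Ra v_i$ is in $H$. If $(v_{i-1},v_i,v_{i+1})$ is a non-triplex, then $v_i \Ra v_{i+1}$ is in $H$ by N. If it is a triplex and we are in case (b), then $v_i - v_{i+1}$ is in $D$ and thus in $H$. This proves (a) and (b) by induction. For (c), apply (b) to the shortest descending paths from $r$ in $D$. The second node of such a path is not a parent of $r$ in $D$, and so it is not one in $H$.
\end{proof}

Let $H \circ G$ be the result of replacing each line of $H$ with the corresponding edge of $G$. In terms of level functions, this is the lexicographic operation used by \citet{BK2010}.

\begin{lemma}\label{lem:combine}
Let $G$ and $H$ be members.
\begin{enumerate}
\item[(a)] $H \circ G$ is a member. This remains true if only the lines in some chosen components of $H$ are replaced.
\item[(b)] If $P$ is initial in $H$, then replacing $H[P]$ with any CG equivalent to $H[P]$ gives a member.
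\end{enumerate}
\end{lemma}

\begin{proof}
In both cases we get a CG, because the subgraphs inserted are CGs and the arrows entering or leaving them are kept.

(a) A triple inside a component of $H$ is copied from $G$ or from $H$. Any other non-triplex has in $H$ an arrow out of its center, which is kept. Any other triplex has in $H$ an arrow into its center, which is kept, and neither $G$ nor $H$ directs its other edge away from the center.

(b) A triple with its center outside $P$ is unchanged. A triple with its center in $P$ and an end outside $P$ keeps an arrow out of its center. The remaining triples lie in $P$.
\end{proof}

\begin{lemma}\label{lem:lines}
Let $H$ be minimally oriented, and let $P$ be initial in $H$. If a member $G$ has all the lines of $H[P]$, then $G[P]=H[P]$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:combine}(b), $H[P]$ is minimally oriented in its own class, which contains $G[P]$. So we may assume that $P=V$. Let $g$ and $h$ be level functions of $G$ and $H$, and let $f_t=\max(h,g+t)$ for $t \in \mathbb{R}$. We claim that $f_t$ is valid.

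Consider a non-triplex $(a,b,c)$, and let $\varphi \in \{h,g+t\}$ attain the maximum at $b$. If $\varphi(b)<\varphi(a)$ or $\varphi(b)<\varphi(c)$, then $f_t$ satisfies the same inequality. Otherwise $\varphi$ is constant on the triple, and so $f_t(b) \leq f_t(a)$ and $f_t(b) \leq f_t(c)$. Either way, N holds.

Consider a triplex $(a,b,c)$. The two inequalities in T are preserved by maxima. If $f_t(a)=f_t(b)$, then the function that attains the maximum at $a$ has equal values at $a$ and $b$. So $a - b$ is in $L(H) \cup L(G)=L(G)$. The same applies to $c$. Since $G$ does not have both lines, T holds.

Every line of $H$ is a line under every $f_t$. Moreover, $f_t$ defines $H$ for all small enough $t$, and $G$ for all large enough $t$. If $G \neq H$, then some arrow of $H$ is not in $G$. By continuity, there is a least $t$ at which $f_t$ is equal at the two ends of some arrow of $H$. This $f_t$ defines a member larger than $H$, which is a contradiction.
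\end{proof}

The next lemma is a form of the conditions for feasible mergings of \citet{SP2015}.

\begin{lemma}\label{lem:obstruct}
Let $H$ be minimally oriented, with an arrow from a component $J$ to a component $K$. Then, there is a node $w \in K$ for which one of the following holds in $H$:
\begin{description}
\item[O1] $w$ has a parent $z \in Up_H(J) \setminus J$.
\item[O2] There is a triplex $(b,w,c)$ with $b \in J$ and $c \in J \cup K$.
\item[O3] There is an induced subgraph $z \ra b \ra w$ with $b \in J$.
\end{description}
\end{lemma}

\begin{proof}
Turn all the arrows from $J$ to $K$ into lines. The result is not a member. Suppose that it has a descending cycle with an arrow. This cycle must leave $J \cup K$ and return to it. By the topological ordering of $H$, it leaves from $J$ and returns to $K$, which gives O1. If a triplex is lost, then one of its edges was an arrow from $J$ to $K$ and both are now lines, which gives O2. If a triplex is gained, then it contains an arrow $z \ra b$ of $H$. Its other edge was then an arrow $b \ra w$ of $H$ that has become a line, which gives O3.
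\end{proof}

\subsection{A SINGLE EXPONENTIAL BOUND}\label{sec:bound}

\citet{RS2006} divide a class into strong equivalence classes, whose members have the same flags, and show that each has a largest member. The next lemma follows from their result. We include a proof in our notation.

\begin{lemma}\label{lem:flags}
Two minimally oriented members with the same flags are equal.
\end{lemma}

\begin{proof}
Call them $G$ and $H$. By symmetry, it suffices to show that each arrow of $H$ is in $G$. Suppose otherwise. Order the components of $H$ topologically, and let $K$ be the first one entered by an arrow that is not in $G$. Let $g$ be a level function of $G$, and let $m$ be its minimum on $K$.

First, \emph{every flag $z \ra y - x$ with $x,y \in K$ has $g(z)<g(y)=g(x)=m$.} Only the last equality needs proof. Take a shortest path $v_0, \ldots, v_k$ in $H[K]$ from $\{x,y\}$ to a node where $g$ equals $m$, and assume that $k>0$. If $v_1$ is adjacent to just one of $x$ and $y$, then put the other in front of the path. If it is adjacent to both, then $z \ra y - v_1$ or $z \ra v_1 - x$ is a flag, and so $g(v_1)=g(v_0)$. In both cases, we have a chordless path without triplexes whose first edge is a line in $G$. Thus $g(y) \leq m$ by Lemma \ref{lem:prop}(a).

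Since $K$ is connected, every node of $Pa_H(K)$ that is not adjacent to all of $K$ plays the role of $z$ in such a flag.

Second, \emph{a node $a \in Pa_H(K)$ with $g(a) \geq m$ is adjacent to all the other nodes of $K \cup Pa_H(K)$.} For the nodes of $K$, this follows from the first claim. That claim also shows that each $z \in Pa_H(K)$ is in $H$ a parent of some $v \in K$ with $g(v)=m$. If $z \neq a$ is not adjacent to $a$, then the triplex $(a,v,z)$ is not a flag in $H$, and thus not in $G$. This gives $g(a)<m$, which is a contradiction.

By the choice of $K$, some $a \in Pa_H(K)$ has $g(a) \geq m$. Choose it in a component $J$ that is as late as possible. We rule out the three cases of Lemma \ref{lem:obstruct}.

In case O1, $H$ has $a \ra z$ by the second claim. So does $G$, by the choice of $K$. Then $g(z)>m$, against the choice of $J$.

In case O2, the second claim gives $g(b)<m$. It also gives $g(c)<m$ if $c \in J$, whereas the first claim gives $g(c)=m$ if $c \in K$. So $(b,a,c)$ is a triplex in $G$. It is not one in $H$, which has $a - b$ and $a \Ra c$.

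In case O3, we may assume that $z$ is adjacent to $a$. Otherwise $z \ra b - a$ is a flag, so $g(b)=g(a)$ and we can use $b$ in place of $a$. Then $z \ra a$ is in $H$, and thus in $G$. Some $v \in K$ with $g(v)=m$ is not adjacent to $z$. This is clear if $z \notin Pa_H(K)$, and follows from the first claim otherwise. Now $(z,a,v)$ is a triplex in $G$, whereas $H$ has $z \ra a \ra v$.
\end{proof}

It remains to count the sets of flags. We assign disjoint sets of integer vectors to them, and then weigh these sets. The idea comes from counting faces through lattice points, as is done for root polytopes \citep[see][]{Postnikov2009}.

\begin{theorem}\label{the:count}
The members of a class over $n$ nodes have at most $(3+2\sqrt{2})^n$ different sets of flags. Hence, the class has at most $(3+2\sqrt{2})^n<6^n$ minimally oriented members. For each $n$, some class has at least $2^{\lfloor (n-1)/2 \rfloor}$ of them.
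\end{theorem}

\begin{proof}
Let $e_v \in \mathbb{Z}^V$ be the unit vector of the node $v$. Let $R$ be the set of vectors $e_b-e_a$ such that $b$ is the center and $a$ is an end of some triplex. By T, every valid $f$ has $\langle f,x \rangle \geq 0$ for all $x \in R$. For a member $H$ with level function $h$, let
\[
R_H=\{x \in R : \langle h,x \rangle=0\}.
\]
This set records which edges of the triplexes are lines in $H$, and so it determines the flags of $H$. For each distinct set $R_H$, choose a basis $x_1, \ldots, x_k \in R_H$ of its linear span, and let
\[
Z_H=\{\alpha_1 x_1+ \cdots +\alpha_k x_k : \alpha_1, \ldots, \alpha_k \text{ are positive integers}\}.
\]
If $k=0$, then $Z_H=\{0\}$.

Suppose that $d \in Z_G \cap Z_H$, and let $g$ be a level function of $G$. Since $d \in Z_G$, we have $\langle g,d \rangle=0$. Since $d \in Z_H$, this number is a positive combination of the non-negative numbers $\langle g,x_i \rangle$. So these all vanish, and thus $R_H \subseteq R_G$. By symmetry, $R_H=R_G$. Therefore, different sets $R_H$ have disjoint sets $Z_H$.

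Give each $d \in \mathbb{Z}^V$ the weight $2^{-\|d\|_1/2}$. Different coefficients $\alpha_i$ produce different points of $Z_H$, and $\|\sum_i \alpha_i x_i\|_1 \leq 2 \sum_i \alpha_i$. So the weight of $Z_H$ is at least $(\sum_{\alpha \geq 1} 2^{-\alpha})^k=1$. The weight of the whole of $\mathbb{Z}^V$ is
\[
\Big(\sum_{j \in \mathbb{Z}} 2^{-|j|/2}\Big)^n=(3+2\sqrt{2})^n.
\]
This proves the first statement. The second follows by Lemma \ref{lem:flags}.

For the third, let $k=\lfloor (n-1)/2 \rfloor$ and take $a_0 \ra b_1 \la a_1 \ra \cdots \ra b_k \la a_k$, plus an isolated node if $n$ is even. For each $i$, turn either of the two arrows into $b_i$ into a line. The $2^k$ resulting graphs are members. They are minimally oriented, since every member has an arrow into each $b_i$.
\end{proof}

\section{ENUMERATION WITH POLYNOMIAL DELAY}\label{sec:enum}

An enumeration has polynomial delay if it spends polynomial time before the first output, between consecutive outputs, and after the last one. A feasibility test such as Lemma \ref{lem:oracle} is not enough in general to enumerate maximal solutions efficiently \citep{Lawler1980}. In our case, Theorem \ref{the:hard} shows that it is NP-hard to tell whether a single arrow extends to a minimally oriented member. Nor is it enough to turn arrows of $G^*$ into lines. For instance, let $G^*$ consist of $x - q - z$ and arrows from these three nodes into $y$. The member with lines $z - q$ and $x - y$ and arrows $q \ra x$, $q \ra y$ and $z \ra y$ is minimally oriented, and it orients a line of $G^*$.

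We follow instead the strategy of \citet{SS2002} for feedback sets, which \citet{CU2019} have developed into proximity search. That is, we define polynomially many moves out of each solution, and show that they lead to any target by matching longer and longer initial parts of it. Section \ref{sec:moves} defines the moves, and Section \ref{sec:reach} proves that they suffice.

\subsection{MOVES}\label{sec:moves}

A move rebuilds a terminal set $U$, and merges as much as possible at the beginning of it. Call a node $v \in U$ a \emph{seed} of $U$ if
\begin{enumerate}
\item[(i)] $v$ is the center of a triplex contained in $U$, or
\item[(ii)] there is a non-triplex $(a,b,v)$ with $a \notin U$ and $b \in U$.
\end{enumerate}
If $U$ is terminal in a member $D$, and $X$ is its set of seeds, then we let $M(D,U)=U \setminus Up_D(X)$.

\begin{lemma}\label{lem:merge}
Let $U$ be terminal in a member $D$, and let $M=M(D,U)$.
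\begin{enumerate}
\item[(a)] Turning the arrows of $D[M]$ into lines gives a member in which $U$ is terminal.
\item[(b)] Let $U$ be terminal also in a member $H$ with $L(D) \subseteq L(H)$. If $K \subseteq U$ is a component of $H$ with no parent in $U$, then $K \subseteq M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All the edges of $D$ between the sets $V \setminus U$, $M$ and $U \setminus M$ are arrows that respect this order. So we get a CG in which $U$ is terminal. Only the triples with their center in $M$ can change. If such a triple is a triplex, then one of its ends is outside $U$ by (i), and so it remains a triplex. If it is a non-triplex with an end outside $U$, then its other end is a seed by (ii), and so it keeps an arrow out of its center. If it is a non-triplex with both ends in $U$, then it is left with no arrow into its center.

(b) Choose a level function $h$ of $H$ that is negative outside $U$, zero on $K$, and positive on $U \setminus K$. By T and N, $h$ is positive on the seeds. We must show that it is positive on every other node $v \in U \setminus M$. Take a shortest descending path $v_0, \ldots, v_k=v$ in $D$ from the set of seeds. Then $v_1$ is not a seed. By Lemma \ref{lem:prop}(b), it suffices to show that $v_0 \Ra v_1$ is in $H$.

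Suppose that $H$ has $v_1 \ra v_0$. Then $D$ has $v_0 \ra v_1$, since $L(D) \subseteq L(H)$. Observe that if $z \Ra v_0$ is in both $D$ and $H$, then $z \ra v_1$ is in $D$. Indeed, $z$ and $v_1$ are adjacent because otherwise $(z,v_0,v_1)$ is a triplex in $H$ only, and the orientation is forced because $D$ is a CG.

If $v_0$ is a seed by (i), then apply the observation to both ends of its triplex. It follows that $v_1$ is a seed by (i), which is a contradiction. If $v_0$ is a seed by (ii), then $a \ra b \ra v_0$ is in both $D$ and $H$, and so $b \ra v_1$ is in $D$. Since $v_1$ is not a seed by (ii), it is adjacent to $a$. Then $a \ra v_1 \la v_0$ is a triplex in $D$, which contradicts that $H$ has $v_1 \ra v_0$.
\end{proof}

A \emph{pivot} $\pi=(r,w,A)$ consists of two nodes with $r=w$ or $r \preceq \cdots \preceq w$, and a set $A \subseteq Ad(r)$. Let $\C_\pi$ be the set of members in which $r$ and $w$ are in the same component and the parents of $r$ are in $A$. If a valid $f$ has $f(r)=f(w)$, then it is constant on every sequence $r \preceq \cdots \preceq w$. Therefore, $\C_\pi$ is closed under $\circ$, and it consists of the members whose level functions satisfy the constraints in step 1 of Table \ref{tab:move}.

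\begin{table}[t]
\caption{The move with pivot $\pi$.}\label{tab:move}
\begin{center}
\begin{tabular}{|rl|}
\hline
& In: A member $G$, and a pivot $\pi=(r,w,A)$ with $\C_\pi \neq \emptyset$.\\
& Out: A minimally oriented member $G^\pi$.\\
&\\
1 & Impose $f(w)=f(r)$, and $f(r) \leq f(a)$ for all $a \in Ad(r) \setminus A$\\
2 & For each ordered pair $(a,b)$ of adjacent nodes, those with $b=r$ first\\
& \hspace{0.3cm} Accept the pair and impose $f(a)<f(b)$ if a valid solution remains\\
3 & Let $D$ be the member whose arrows are the accepted pairs\\
4 & Set $U=Up_D(r)$ and $M=M(D,U)$\\
5 & Let $F$ be $D$ with the arrows of $D[M]$ turned into lines\\
6 & Replace $F[V \setminus U]$ with $G[V \setminus U]$\\
7 & Enlarge $F$ to a minimally oriented member $G^\pi$\\
\hline
\end{tabular}
\end{center}
\end{table}

Table \ref{tab:move} defines the move. After step 2, the arrows under any valid solution are exactly the accepted pairs. So $D$ is well defined, it belongs to $\C_\pi$, and its set of arrows is maximal in $\C_\pi$. Steps 5 and 6 produce members by Lemmas \ref{lem:merge}(a) and \ref{lem:combine}(b). The move takes polynomial time by Lemma \ref{lem:oracle}. We note two properties of $D$.
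\begin{description}
\item[D1] $L(D) \subseteq L(H)$ for every $H \in \C_\pi$. Indeed, $D \circ H$ is in $\C_\pi$ and has all the arrows of $D$, so it equals $D$.
\item[D2] If some $H \in \C_\pi$ has $Pa_H(r)=A$, then $Pa_D(r)=A$. This is due to the order in step 2.
\end{description}

There are exponentially many pivots, so we use only some of them. A pivot $\pi=(r,w,A)$ is \emph{available} at $G$ if $\C_\pi \neq \emptyset$ and $A$ is one of the sets
\[
Pa_{G^*}(r), \qquad Pa_{G^*}(r) \cup S, \qquad Pa_G(r), \qquad Pa_G(r) \setminus \{t\},
\]
where $S$ is a maximal complete subset of $Nst(r)$, and $t \in Pa_G(r)$. A chordal graph with at most $n$ nodes has at most $n$ maximal complete sets, and they can be found in polynomial time \citep{Gavril1972}. By E3, $O(n^3)$ pivots are available at $G$, and they can be listed in polynomial time.

\subsection{REACHING A TARGET}\label{sec:reach}

In the next three lemmas, $H$ is a minimally oriented member whose components are ordered topologically, $K$ is one of these components, and $P$ is the union of those before it. We want to go from a member that agrees with $H$ on $P$ to one that agrees with it on $P \cup K$. Lemma \ref{lem:move} shows that one move does this, provided that $A=Pa_H(r)$. That pivot may not be available. So we start with a superset of $Pa_H(r)$, and shrink it over several moves. The danger is that a move may also discard a node of $Pa_H(r)$. Lemmas \ref{lem:anchor} and \ref{lem:parents} show that a suitable choice of $r$ and $w$ prevents this.

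\begin{lemma}\label{lem:move}
Let $G$ be a member with $G[P]=H[P]$. Let $\pi=(r,w,A)$ be a pivot with $r \in K$ and $H \in \C_\pi$, and let $D$ be as in Table \ref{tab:move}.
\begin{enumerate}
\item[(a)] If $Pa_H(r) \subseteq Pa_D(r)$, then $G^\pi[P]=H[P]$, $G^\pi \in \C_\pi$, and $G^\pi$ has no arrow from $r$ or $w$ into $P$.
\item[(b)] If $A=Pa_H(r)$, then $G^\pi[P \cup K]=H[P \cup K]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By D1 and Lemma \ref{lem:prop}(c), $U \subseteq Up_H(r)$. So $U$ is disjoint from $P$, and $F[P]=H[P]$ after step 6. Step 7 only turns arrows into lines, and thus $G^\pi[P]=H[P]$ by Lemma \ref{lem:lines}. Moreover, each edge of $G^\pi$ with an end in $U$ is either a line or an arrow of $D$. The other two claims follow, because $D \in \C_\pi$ and $U$ is terminal in $D$ and contains the component of $r$.

(b) By D2, $Pa_D(r)=A$, and so (a) applies. We show that $K \subseteq M$. A shortest path in $H[K]$ from $r$ to another node is chordless and has no triplex, and its second node is not in $A$. It is descending in $D$ by Lemma \ref{lem:prop}(a). Thus $K \subseteq U$.

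Let $D'=H \circ D$. Then $L(D')=L(D)$ by D1, and $Pa_{D'}(r)=A$. Lemma \ref{lem:prop}(c), applied in both directions, gives $Up_{D'}(r)=U$. Let $H'$ be the result of replacing the lines of $H$ outside $K$ with the corresponding edges of $D$. It is a member by Lemma \ref{lem:combine}(a), and $L(D) \subseteq L(H')$. It differs from $D'$ only inside $K \subseteq U$, and so $U$ is terminal in $H'$. Finally, $K$ is a component of $H'$ whose parents are in $P$, and thus outside $U$. Lemma \ref{lem:merge}(b) gives $K \subseteq M$.

Therefore, $G^\pi$ has all the lines of $H[P \cup K]$, and Lemma \ref{lem:lines} completes the proof.
\end{proof}

Call $r \in K$ a \emph{root} if $Pa_{G^*}(r) \cap K=\emptyset$. From any node of $K$ we can reach a root by repeatedly stepping to a node of $K$ that is a parent in $G^*$ of the current node. For a root $r$, we have
\[
Pa_H(r)=Pa_{G^*}(r) \cup S_r, \qquad \text{where } S_r=Pa_H(r) \cap Nst(r).
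\]
Any two nodes of $S_r$ are adjacent, because a weak line belongs to no triplex.

\begin{lemma}\label{lem:anchor}
Suppose that $S_r \neq \emptyset$ for every root $r$. Then, there are a root $r$ and a node $w \in K$, with $r=w$ or $r \preceq \cdots \preceq w$, that have the following property. If a member $F$ has $F[P]=H[P]$, has $r$ and $w$ in the same component, and has no arrow from $r$ or $w$ into $P$, then $Pa_H(r) \subseteq Pa_F(r)$.
\end{lemma}

\begin{proof}
Some arrow $p \ra v$ of $H$ with $v \in K$ is a weak line in $G^*$. Choose it so that the component $J$ of $p$ is as late as possible.

We claim that $p$ is adjacent to all of $K$. Otherwise, take a shortest path $v=v_0, \ldots, v_k$ in $H[K]$ to a node that is not adjacent to $p$. Then $(p,v_{k-1},v_k)$ is a triplex. So every member has $p \Ra v_{k-1}$ and $v_k \Ra v_{k-1}$, and hence $v_{k-1} \Ra \cdots \Ra v_0$ by Lemma \ref{lem:prop}(a). No member can then have $v \ra p$, although the line is weak. This proves the claim.

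Apply Lemma \ref{lem:obstruct} to $J$ and $K$ to obtain $w$ and one of the cases O1--O3. In case O2 with $c \in K$, let $r$ be a root reached from $c$, and note that $c \preceq w$. In every other case, let $r$ be a root reached from $w$.

Let $q$ be a node of $S_r$ whose component is as late as possible. Every other node $u \in Pa_H(r)$ has $u \Ra q$ in $H$. For $u \in S_r$ this holds by the choice of $q$, and for $u \in Pa_{G^*}(r)$ it holds by E1. In particular, $p=q$ or $p \Ra q$. The component of $q$ cannot be later than $J$ by the choice of $p$, and so $q \in J$.

Now let $F$ be as in the statement, with level function $f$. Suppose that some $u \in Pa_H(r)$ is not in $Pa_F(r)$. Then $u - r$ is in $F$. Since $f(u) \leq f(q) \leq f(r)$, we get $f(q)=f(r)$. Hence, $f$ is constant on $J \cup \{r,w\}$. In case O2, it has the same value at $c$, by the choice of $r$. Each case is now impossible:
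\begin{itemize}
\item In case O1, a descending path of $H$ from $J$ to $z$ contains an arrow. It lies in $P$, and so it is in $F$. Thus $f(q)<f(z) \leq f(w)$.
\item In case O2, $f$ is constant on a triplex.
\item In case O3, $F$ has the triplex $z \ra b - w$, which $H$ does not have. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:parents}
Let $\pi=(r,w,A)$ be a pivot such that $r$ is a root with $S_r \neq \emptyset$, $w \in K$, and $Pa_H(r) \subseteq A \subseteq Pa_{G^*}(r) \cup S$ for some complete set $S \subseteq Nst(r)$. Then $H \in \C_\pi$, and the member $D$ in Table \ref{tab:move} has $Pa_H(r) \subseteq Pa_D(r)$.
\end{lemma}

\begin{proof}
That $H \in \C_\pi$ is immediate. If $w=r$, then $Pa_D(r)=A$ by E3 and D2. Otherwise, let $y$ be the second node of a sequence $r \preceq \cdots \preceq w$. Then $r - y$ is in both $H$ and $D$. Since $r$ is an end of a weak line, $r \ra y$ is in $G^*$ by E2.

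Let $u \in Pa_H(r)$. By D1, it suffices to show that $u \Ra r$ is in $D$. This is clear if $u \in Pa_{G^*}(r)$. If $u \in S_r$, then $u$ is adjacent to $y$, because otherwise $u \ra r - y$ is a triplex of $H$ that contains a weak line. As $G^*$ is a CG with $u - r \ra y$, it has $u \ra y$. So $D$ has $u \Ra y - r$, and thus $u \Ra r$.
\end{proof}

\begin{theorem}\label{the:enum}
Given any AMP CG, the minimally oriented CGs equivalent to it can be enumerated without repetitions and with polynomial delay.
\end{theorem}

\begin{proof}
We first show that moves with available pivots lead from any minimally oriented member to any other one, $H$. By induction on the components of $H$, it suffices to go from a minimally oriented $G$ with $G[P]=H[P]$ to one that agrees with $H$ on $P \cup K$.

If some root $r$ has $S_r=\emptyset$, then the available pivot $(r,r,Pa_{G^*}(r))$ does it by Lemma \ref{lem:move}(b). Otherwise, take $r$ and $w$ from Lemma \ref{lem:anchor}. Let $A_1=Pa_{G^*}(r) \cup S$, where $S$ is a maximal complete subset of $Nst(r)$ that contains $S_r$. Let $G_0=G$. Suppose that $G_{j-1}[P]=H[P]$, that $Pa_H(r) \subseteq A_j \subseteq A_1$, and that $(r,w,A_j)$ is available at $G_{j-1}$. All of this holds for $j=1$. Let $G_j$ be the result of the move with this pivot. Lemmas \ref{lem:parents}, \ref{lem:move}(a) and \ref{lem:anchor}, in this order, give
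\[
G_j[P]=H[P] \qquad \text{and} \qquad Pa_H(r) \subseteq Pa_{G_j}(r) \subseteq A_j.
\]
If there is a node $t \in Pa_{G_j}(r) \setminus Pa_H(r)$, then continue with $A_{j+1}=Pa_{G_j}(r) \setminus \{t\}$. The sets $A_j$ decrease strictly, so at some point $Pa_{G_j}(r)=Pa_H(r)$. Then $(r,r,Pa_H(r))$ is available at $G_j$, and Lemma \ref{lem:move}(b) completes the induction step.

The algorithm enlarges the input CG, and places the result in a queue and in a trie. It then repeats the following until the queue is empty: Remove a CG from the queue, output it, apply all the available moves to it, and add each result that is not yet in the trie to both structures. By the above, every minimally oriented member is output exactly once, and nothing else is. Each repetition performs $O(n^3)$ moves and trie operations, each in polynomial time.
\end{proof}

Theorems \ref{the:count} and \ref{the:enum} together give the following.

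\begin{corollary}\label{cor:time}
All the minimally oriented members of a class can be listed in time $O(6^n)$.
\end{corollary}

\section{SHARED EDGES AND ADJUSTING SETS}\label{sec:hard}

An edge is a line in some minimally oriented member exactly when it is a line in some member. An arrow is in every minimally oriented member exactly when it is in every member. Both facts follow by enlarging, and so both properties can be tested with Lemma \ref{lem:oracle}. We now show that the other two combinations, an arrow in some or a line in all, are intractable.

Let $\Gamma=(W,E)$ be a directed graph without loops in which every vertex has an incoming arc. Opposite arcs are allowed. A set $I \subseteq W$ is acyclic if it induces no directed cycle. Define a DAG $D_\Gamma$ with nodes $a_v,b_v,c_v,y_v$ for each $v \in W$, and with the arrows
\[
a_v \ra b_v, \quad a_v \ra c_v, \quad a_v \ra y_v \quad (v \in W), \qquad\quad b_u \ra y_v, \quad c_u \ra y_v \quad ((u,v) \in E).
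\]
No three nodes are pairwise adjacent, and the triplexes are the triples centered at the nodes $y_v$. Let $H_I$ be the result of turning into lines the arrows $a_v \ra b_v$ and $a_v \ra c_v$ for all $v \in W$, and the arrows $a_v \ra y_v$ for $v \in I$.

\begin{lemma}\label{lem:fvs}
The minimally oriented CGs equivalent to $D_\Gamma$ are the graphs $H_I$ where $I$ is a maximal acyclic set of $\Gamma$.
\end{lemma}

\begin{proof}
Let $I$ be acyclic, and number it topologically from $1$ to $|I|$. For $v \in I$, give its four nodes the number of $v$ as their level. For $v \notin I$, give $a_v,b_v,c_v$ the level $0$, and $y_v$ the level $|I|+1$. This is a level function of $H_I$, and so $H_I$ is a CG. All its arrows point into the nodes $y_v$, and at most one edge at each $y_v$ is a line. So $H_I$ is a member.

Now let $H$ be any member, with level function $f$. By T, $f(x) \leq f(y_v)$ for all $x \in Ad(y_v)$. Let $(u,v) \in E$, and suppose that $f(b_u)=f(y_v)$. Condition N for $(y_v,b_u,a_u)$ and $(b_u,a_u,c_u)$ gives $f(b_u) \leq f(a_u) \leq f(c_u) \leq f(y_v)$. Then $f$ is constant on the triplex $(b_u,y_v,c_u)$, which is impossible. The same argument applies to $c_u$. Using N once more, we get
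\[
f(a_u) \leq \max(f(b_u),f(c_u))<f(y_v).
\]
So $f(a_u)<f(a_v)$ whenever $(u,v) \in E$ and $H$ has $a_v - y_v$. Therefore, $\{v : a_v - y_v \text{ is in } H\}$ is acyclic, and $L(H) \subseteq L(H_I)$ for every maximal acyclic set $I$ that contains it.

If $H$ is minimally oriented, then $H=H_I$ by Lemma \ref{lem:lines}. Conversely, the inclusion shows that no member has a set of lines that properly contains $L(H_I)$ when $I$ is maximal. So $H_I$ is minimally oriented.
\end{proof}

Following \citet{Pena2018}, the adjusting set of a node $x$ in a CG $G$ is $Ne_G(x) \cup Pa_G(\{x\} \cup Ne_G(x))$.

\begin{theorem}\label{the:hard}
Given a CG, it is NP-complete to decide whether some equivalent minimally oriented CG has
\begin{enumerate}
\item[(a)] a given arrow,
\item[(b)] a directed path from one given node to another, or
\item[(c)] a given set as the adjusting set of a given node.
\end{enumerate}
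It is coNP-complete to decide whether a given edge is a line in all of them. These statements hold even if the input is a DAG of degree at most 11. The four problems can be solved in time $O(6^n)$. None can be solved in time $2^{o(n)}$ unless the exponential time hypothesis fails.
\end{theorem}

\begin{proof}
A member is minimally oriented exactly when enlarging leaves it unchanged. This gives membership in NP and coNP, respectively. The time bound follows from Corollary \ref{cor:time}.

For hardness, take a formula with non-empty clauses $C_1, \ldots, C_m$ of at most three literals, in which each variable occurs at most three times. Satisfiability of such formulas is NP-complete, by a reduction of linear size from 3-SAT \citep{Tovey1984}. Under the exponential time hypothesis, it therefore cannot be decided in time $2^{o(m)}$ \citep{IPZ2001}.

Let $\Gamma$ have a vertex $s$ and one vertex for each occurrence of a literal. Add all the arcs from $s$ to $C_1$, from $C_j$ to $C_{j+1}$ for $j<m$, and from $C_m$ to $s$. Add also both arcs between any two complementary occurrences. We claim that some maximal acyclic set omits $s$ if and only if the formula is satisfiable.

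Given a satisfying assignment, choose a true occurrence in each clause. These vertices induce a directed path, which $s$ closes into a cycle. So any maximal acyclic set that contains them omits $s$. Conversely, let $I$ be a maximal acyclic set that omits $s$. Then $I$ contains no complementary occurrences, and $I \cup \{s\}$ contains a directed cycle. This cycle must visit $s, C_1, \ldots, C_m$ in turn. Making its literals true satisfies the formula.

By Lemma \ref{lem:fvs}, the formula is satisfiable if and only if some minimally oriented $H_I$ has $s \notin I$. If $s \notin I$, then $H_I$ has the arrow $a_s \ra y_s$, and the adjusting set of $a_s$ is $\{b_s,c_s\}$. If $s \in I$, then $H_I$ has the line $a_s - y_s$, no arrow leaves $a_s$, and the adjusting set of $a_s$ contains $y_s$. This gives the four reductions. Finally, $\Gamma$ has in-degrees and out-degrees at most 5. So $D_\Gamma$ has degree at most 11, and it has at most $12m+4$ nodes.
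\end{proof}

In this construction, $a_s$ has at most two adjusting sets over all the minimally oriented members. So, unless $\mathrm{P}=\mathrm{NP}$, the adjusting sets cannot even be listed in time polynomial in $n$ and their number. In particular, the local test for maximally oriented CGs has no efficient counterpart for minimally oriented ones.

Lemma \ref{lem:fvs} also shows that equivalent minimally oriented CGs may have different numbers of arrows. The smallest number is hard to find.

\begin{theorem}\label{the:fewest}
Given a DAG and an integer $k$, it is NP-complete to decide whether some equivalent AMP CG has at most $k$ arrows.
\end{theorem}

\begin{proof}
The problem is clearly in NP. A member with the fewest arrows is minimally oriented, and $H_I$ has $2|E|+|W \setminus I|$ arrows. By Lemma \ref{lem:fvs}, the minimum for $D_\Gamma$ is $2|E|$ plus the size of a smallest feedback vertex set of $\Gamma$. Deciding whether that size is at most a given integer is NP-hard \citep{Karp1972}. The assumption that every vertex has an incoming arc is harmless, since vertices without one can be deleted repeatedly.
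\end{proof}

\section{DISCUSSION}\label{sec:disc}

We have shown that the two extremes of an AMP equivalence class behave very differently. There may be $n!$ maximally oriented members, but their lines and adjusting sets are easy to recognize. There are fewer than $6^n$ minimally oriented members and they can be listed with polynomial delay, but their shared lines and adjusting sets are hard to recognize. Anyone who assumes that the true CG is minimally oriented can thus collect the adjusting sets by enumeration, at a polynomial cost per CG. Under the exponential time hypothesis, exponential time is unavoidable for this task in the worst case.

Two questions remain open. The first is the base of the exponential in Theorem \ref{the:count}, which we have only placed between $\sqrt{2}$ and $3+2\sqrt{2}$. The second concerns memory. Our algorithm stores every CG that it finds, and we do not know whether polynomial delay can be achieved in polynomial space. By Lemma \ref{lem:fvs}, such an algorithm would enumerate the minimal feedback vertex sets of a directed graph with the same guarantees.

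\end{document}
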